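\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\K}{\mathcal K}
\newcommand{\Ls}{\mathcal L}
\newcommand{\T}{\mathbb T}
\newcommand{\R}{\mathbb R}
\newcommand{\Lu}[1]{L_{#1}^{\uparrow}}
\newcommand{\Fh}{\widehat F}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\wn}{wn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{A Priori Bounds for Preconditioning Hodge Laplacians\\ by Collapsible Subcomplexes}
\author{Claude}
\date{Autonomous unpublished manuscript}

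\begin{document}
\maketitle

\begin{abstract}
The up-Laplacian of a weakly collapsible complex has a Cholesky factor with no fill. Savostianov, Tudisco and Guglielmi proposed to precondition $\Lu1$ with the factor of a weakly collapsible subcomplex. Their main theorem is a formula for the resulting condition number, and it gives no bound. We extend the formula to every order $k$ and prove bounds that do not depend on the size of the complex. Consider the \v Cech complex of a generic point set in $\R^d$ with at most $\Delta$ points in each ball of the defining radius. For fixed $d$ and $k\ge d-1$, we construct a weakly collapsible subcomplex that preserves the kernel of $\Lu k$ and gives condition number at most $\omega\Delta^{O(\log\Delta)}$, where $\omega$ is the ratio of the extreme weights. For $d=2$ and $k=1$ we obtain $O(\Delta^4)$, uniformly over all triangle weights that are nonincreasing functions of the enclosing radius. The range of $k$ is exact: for each $k\le d-2$ there are \v Cech complexes with bounded $\Delta$ in which every such subcomplex has condition number at least linear in the number of points. In the plane, the exponent $4$ cannot be lowered below $3$.
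\end{abstract}

\noindent\textbf{Key words.} simplicial complex, Hodge Laplacian, Cholesky preconditioner, collapsibility, \v Cech complex, Delaunay triangulation

\section{Introduction}\label{sec:intro}

Point clouds and networks with group interactions are commonly encoded as simplicial complexes, and their topology and dynamics are studied through the Hodge Laplacians $L_k$. Eigensolvers and time integrators call for many linear solves with these operators, and the solves reduce to systems with the up-Laplacians $\Lu k$, \cite[Thm.~3.1]{STG}. For graphs, that is for $k=0$, a sparse approximate Cholesky factor is always available, \cite{KS}. For $k=1$, Savostianov, Tudisco and Guglielmi \cite{STG} observed that elimination creates no fill on a \emph{weakly collapsible} complex. Their algorithm \texttt{HeCS} selects a heavy weakly collapsible subcomplex $\Ls$ of the given complex $\K$ and uses its exact factor as a preconditioner. Their main theorem states that, if $\Ls$ preserves the kernel, the preconditioned condition number is $\kappa(\Ls)=\kappa_+(\Pi V_1)^2$. Here $V_1$ is a singular basis of the boundary matrix and $\Pi$ selects the triangles of $\Ls$. The theorem does not say how large this number is, and \cite{STG} assesses it by experiment.

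Some structure is needed for a useful bound. Systems in $\Lu1$ are as hard as general sparse systems, \cite{DKPZ}, for which Kelner's recent solver takes time essentially proportional to the dimension times the number of nonzeros, \cite{Kelner}. Nearly linear solvers are known for subcomplexes of collapsible complexes embedded in $\R^3$ when the first Betti number is small, \cite{Cohen,BMNW,BN}, and subquadratic ones for well-shaped tetrahedral meshes, \cite{DZ}. The simplices of a complex built on a point cloud overlap, so these results do not apply to it directly. Nested dissection applies but has superlinear cost, \cite{LRT,MTTV}. Spectral sparsification, \cite{OPW}, provides no triangular factor.

In this work we turn the formula of \cite{STG} into a priori bounds. We first extend it to all orders and to the whole spectrum, and we bound the product of the eigenvalues from both sides for arbitrary complexes and positive weights. This step is elementary. The main results concern the \v Cech complex of $n$ generic points in $\R^d$ with at most $\Delta$ points in each ball of the defining radius. We assume nothing about the spacing of the points, the shapes of the simplices or the Betti numbers.
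\begin{enumerate}[label=(\arabic*),leftmargin=*]
\item For fixed $d$ and $k\ge d-1$ there is a kernel-preserving weakly collapsible subcomplex with $\kappa(\Ls)\le\omega\Delta^{O(\log\Delta)}$, where $\omega$ is the ratio of the extreme weights (Theorem~\ref{thm:cech}).
\item For $d=2$ and $k=1$ an explicit subcomplex has $\kappa(\Ls)=O(\Delta^4)$, simultaneously for all weights that are nonincreasing functions of the enclosing radius. It is the output of \texttt{HeCS} under a suitable rule for ties (Theorem~\ref{thm:plane}).
\item For $k\le d-2$ no bound independent of $n$ holds, and in the plane no bound better than order $\Delta^3$ holds (Propositions~\ref{prop:low} and~\ref{prop:dense}).
\end{enumerate}
In cases (1) and (2), for bounded $\Delta$ (and bounded $\omega$ in the first case), a consistent system in $\Lu k$ is therefore solved to accuracy $\varepsilon$ in $O(n\log(1/\varepsilon))$ arithmetic operations, after a setup of expected cost $O(n\log n)$. We know of no earlier size-independent guarantee for this preconditioner. Our constants are large, we count exact arithmetic operations, and we report no experiments.

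The closest earlier result is the theorem of Bauer and Edelsbrunner \cite{BE} that a \v Cech complex collapses onto the corresponding Delaunay complex. It is topological and does not estimate the chains swept out by the collapses. We use their selective Delaunay complexes. What we add is a choice of collapses for which those chains are short and local. The passage from such chains to a condition number is standard support theory, \cite{BH}. Spectral comparisons of a different kind, between a manifold and the \v Cech complex of a well-separated sample, are due to Mantuano \cite{Mantuano}.

The paper is organized as follows. Section~\ref{sec:prelim} fixes the notation and recalls the preconditioner, and Section~\ref{sec:spectrum} describes the preconditioned spectrum. Section~\ref{sec:cech} treats \v Cech complexes in any dimension, and Section~\ref{sec:plane} constructs the heavy subcomplex in the plane. Section~\ref{sec:limits} contains the lower bounds.

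\section{Simplicial complexes and collapsible subcomplexes}\label{sec:prelim}

Let $\K$ be a finite simplicial complex with $m_j$ simplices of order $j$. Fix $k\ge0$ with $m_{k+1}>0$, and let $\partial$ be the $m_k\times m_{k+1}$ boundary matrix, with entries $0,\pm1$. Given positive weights $w_j$ on the $j$-simplices, put $W_j=\diag(\sqrt{w_j})$ and
\[
B=W_k^{-1}\partial\,W_{k+1},\qquad \Lu k(\K)=BB^\top .
\]
We write $w=w_{k+1}$. The weights $w_k$ are arbitrary throughout. The symbol $\kappa_+$ denotes the ratio of the extreme nonzero singular values. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ of a matrix are its largest absolute column and row sums. We write $\sigma+z$ and $\sigma-v$ for adding and removing a vertex.

By a \emph{subcomplex} $\Ls$ we mean the $k$-skeleton of $\K$ together with a set $\T$ of its $(k+1)$-simplices, with the inherited weights. We denote by $\partial_\T$, $B_\T$ and $W_\T$ the restrictions of $\partial$, $B$ and $W_{k+1}$ to $\T$.

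\begin{definition}[Admissible subcomplex]
The subcomplex $\Ls$ is \emph{weakly collapsible} if $\T$ can be listed as $\tau_1,\dots,\tau_r$ so that each $\tau_i$ has a $k$-face $\sigma_i$ contained in no $\tau_j$ with $j>i$. It is \emph{admissible} if, in addition, $\ker\Lu k(\Ls)=\ker\Lu k(\K)$, or equivalently $\im\partial_\T=\im\partial$.
\end{definition}

For a weakly collapsible $\Ls$, put the rows $\Sigma=(\sigma_1,\dots,\sigma_r)$ first. Then $C=B_\T$ is lower triangular with nonzero diagonal, it has $k+2$ nonzeros per column, and $CC^\top=\Lu k(\Ls)$. For admissible $\Ls$ we set
\[
\kappa(\Ls)=\kappa_+\!\left(C^+\Lu k(\K)(C^+)^\top\right).
\]
Let the columns of $V_1$ be an orthonormal basis of $\im B^\top$, and let $\Pi$ be the coordinate projection onto $\T$. The result we improve is \cite[Thm.~6.6]{STG}: for $k=1$ and admissible $\Ls$,
\begin{equation}\label{eq:stg}
\kappa(\Ls)=\kappa_+(\Pi V_1)^2 .
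\end{equation}

\begin{example}
An admissible subcomplex need not exist. The ten triangles of the six-vertex projective plane have linearly independent boundaries, so none can be dropped without enlarging the kernel. Every edge lies in two of them, so the whole complex is not weakly collapsible. In particular, contrary to a remark in \cite[Sec.~6]{STG}, the output of \texttt{HeCS} does not always preserve the kernel. Existence is therefore part of what we have to prove.
\end{example}

\section{Spectrum of the preconditioned operator}\label{sec:spectrum}

We replace the singular basis in \eqref{eq:stg} by a combinatorial object.

\begin{definition}[Filling matrix]
A \emph{filling matrix} of $\Ls$ is a matrix $F$ with $\partial=\partial_\T F$. Its column $F_t$ is a chain in $\Ls$ with the same boundary as the simplex $t$. We set $\Fh=W_\T^{-1}FW_{k+1}$, so that $\Fh_{\tau t}=F_{\tau t}\sqrt{w(t)/w(\tau)}$.
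\end{definition}

\begin{lemma}[Support bound, cf.\ \cite{BH}]\label{lem:support}
If $\Ls$ has a filling matrix $F$, then
\[
\Lu k(\Ls)\preceq\Lu k(\K)\preceq\|\Fh\|_1\|\Fh\|_\infty\,\Lu k(\Ls).
\]
\end{lemma}
\begin{proof}
The first inequality holds because $B_\T$ consists of columns of $B$. For the second, use $B=B_\T\Fh$ and $\|\Fh\|_2^2\le\|\Fh\|_1\|\Fh\|_\infty$.
\end{proof}

For a set $S$ of $(k+1)$-simplices put $w(S)=\prod_{t\in S}w(t)$. For admissible $\Ls$, let $\Theta(\Ls)\ge1$ be the maximum of $w(S)/w(\T)$ over all sets $S$ of $r$ simplices with independent boundaries. It measures how far $\Ls$ is from being the heaviest choice.

\begin{theorem}[Spectrum of the preconditioned operator]\label{thm:spectrum}
Let $k\ge0$ and let $\Ls$ be admissible. Its filling matrix is unique and has integer entries, and $C^+\Lu k(\K)(C^+)^\top=\Fh\Fh^\top$. The eigenvalues $\lambda_1\ge\dots\ge\lambda_r$ of this matrix are the inverse squares of the singular values of $\Pi V_1$. They satisfy
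\[
\lambda_r\ge1,\qquad \lambda_1\le\|\Fh\|_1\|\Fh\|_\infty,\qquad
\Theta(\Ls)\le\prod_{i=1}^r\lambda_i\le\Theta(\Ls)\left(\frac{(k+2)\,m_{k+1}}{r}\right)^{r}.
\]
In particular, \eqref{eq:stg} holds for every $k$, and $\kappa(\Ls)\le\|\Fh\|_1\|\Fh\|_\infty$.
\end{theorem}
\begin{proof}
Let $\partial_\Sigma$ consist of the rows $\Sigma$ of $\partial$. Its block $T$ in the columns $\T$ is triangular with diagonal $\pm1$. Hence $F=T^{-1}\partial_\Sigma$ is unique and integral. From $B=C\Fh$ and $C^+C=I$ we get the formula for the preconditioned operator. The columns $\T$ of $\Fh$ form an identity matrix, so $\lambda_r\ge1$. Also $\lambda_1=\|\Fh\|_2^2\le\|\Fh\|_1\|\Fh\|_\infty$.

Let $V_\T$ consist of the rows $\T$ of $V_1$. From $B=BV_1V_1^\top$ we get $C=BV_1V_\T^\top$. Thus $V_\T$ is invertible, $\Fh=V_\T^{-\top}V_1^\top$, and $\Fh\Fh^\top=(V_\T V_\T^\top)^{-1}$.

Finally, the Cauchy--Binet formula gives
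\[
\prod_i\lambda_i=\sum_{|S|=r}\det(F_S)^2\,\frac{w(S)}{w(\T)},
\]
where $F_S$ consists of the columns $S$ of $F$. The determinant is a nonzero integer exactly when $S$ has independent boundaries. The sum therefore lies between $\Theta(\Ls)$ and $\Theta(\Ls)\det(FF^\top)$. We have $\det(FF^\top)=\det(\partial_\Sigma\partial_\Sigma^\top)$, and the last matrix has trace at most $(k+2)m_{k+1}$. The inequality of arithmetic and geometric means finishes the proof.
\end{proof}

Thus heaviness determines the geometric mean of the spectrum up to the factor $(k+2)m_{k+1}/r$. To control the largest eigenvalue we also need the fillings to be short and local. Constructing such fillings is the task of the next two sections.

\begin{remark}[Cost of a solve]\label{rem:solve}
Let $C_0$ and $A$ be the leading $r\times r$ blocks of $C$ and $\Lu k(\K)$. Then $C_0^{-1}AC_0^{-\top}=\Fh\Fh^\top$. A vector in $\im\Lu k(\K)=\im C$ is determined by its first $r$ entries. So, for $f$ in this space, the solution of $Ay=f_\Sigma$ padded with zeros solves $\Lu k(\K)x=f$. Conjugate gradients preconditioned by $C_0C_0^\top$ reach relative error $\varepsilon$ in the energy seminorm in $O(\sqrt{\kappa(\Ls)}\log(1/\varepsilon))$ iterations. Each iteration costs $O((k+2)m_{k+1})$ operations.
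\end{remark}

\section{Collapsing a \v Cech complex}\label{sec:cech}

Let $P\subset\R^d$ be a set of $n$ points. For nonempty $\sigma\subseteq P$, let $\rho(\sigma)$ be the radius of the smallest closed ball containing $\sigma$.

\begin{definition}[\v Cech complex and its density]
The \emph{\v Cech complex} of radius $R$ is $\K=\{\sigma:\rho(\sigma)\le R\}$. Its \emph{density} $\Delta$ is the largest number of points of $P$ in a closed ball of radius $R$, so that $\Delta=1+\dim\K$.
\end{definition}

Since $m_{k+1}>0$, we have $\Delta\ge2$. The usual volume argument covers a ball of radius $sR$ by $(2s+1)^d$ balls of radius $R$. Hence
\begin{equation}\label{eq:pack}
\text{a ball of radius $sR$ contains at most $(2s+1)^d\Delta$ points of $P$.}
\end{equation}
We call $P$ \emph{generic} if no $d+1$ of its points lie on a hyperplane and no $d+2$ lie on a sphere. A slight increase of $R$, followed by a small perturbation, makes any $P$ generic without changing $\K$ or reversing a strict inequality between radii. Below, $P$ is generic, and the constants in this section depend only on $d$ and $k$.

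\subsection{The subcomplex of an ordering}

We use the selective Delaunay complexes of \cite{BE}. For $E\subseteq P$, a \emph{witness} for $(\sigma,E)$ is a closed ball of radius at most $R$ that contains $\sigma$ and has no point of $E$ in its interior. Let $\K(E)$ be the complex of all $\sigma$ that have a witness. Then $\K(\varnothing)=\K$. At the other extreme, $\K(P)$ is the \emph{alpha complex}, a subcomplex of the Delaunay triangulation of $P$. The next lemma is a form of the pairing in \cite{BE}, and we include its short proof.

\begin{lemma}[Pairing]\label{lem:pair}
Let $z\in P\setminus E$ and let $\sigma\subseteq P-z$ be nonempty. Then $\sigma$ belongs to $\K(E)\setminus\K(E+z)$ if and only if $\sigma+z$ does.
\end{lemma}
\begin{proof}
Suppose that $\sigma$ does. Every witness for $(\sigma,E)$ contains $z$, so $\sigma+z\in\K(E)$. Also $\sigma+z\notin\K(E+z)$, because its face $\sigma$ is not in that complex.

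Conversely, let $\sigma+z\in\K(E)\setminus\K(E+z)$. Then $\sigma\in\K(E)$. Assume that $\sigma\in\K(E+z)$, and put $\mu(y)=\max_{x\in\sigma}|y-x|$. The centers of the witnesses for $(\sigma,E)$ form the convex set
\[
Z=\{y:\ |y-x|\le R,\ |y-x|\le|y-e|\ \text{ for all }x\in\sigma,\ e\in E\}.
\]
The center $y_0\in Z$ of a witness for $(\sigma,E+z)$ has $\mu(y_0)\le|y_0-z|$. The center $y_1\in Z$ of a witness for $(\sigma+z,E)$ has $\mu(y_1)>|y_1-z|$, since otherwise $\sigma+z\in\K(E+z)$. Some $y\in Z$ between them has $\mu(y)=|y-z|$. The ball with center $y$ and radius $\mu(y)$ is a witness for $(\sigma+z,E+z)$, a contradiction.
\end{proof}

Fix an ordering $x_1,\dots,x_n$ of $P$ and put $\K_j=\K(\{x_1,\dots,x_j\})$. Each simplex $\sigma$ outside the alpha complex lies in $\K_{j-1}\setminus\K_j$ for one $j$. We call $j$ its \emph{exit time} and $z(\sigma)=x_j$ its \emph{exit point}. The simplex is \emph{upper} if $z(\sigma)\in\sigma$ and \emph{lower} otherwise. The subcomplex $\Ls$ of the ordering is given by
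\begin{equation}\label{eq:Lorder}
\T=\{\text{upper $(k+1)$-simplices}\}\cup\{\text{$(k+1)$-simplices of the alpha complex}\}.
\end{equation}
A \emph{descent} of $h$ steps is a sequence $t_0,\dots,t_h$ of $(k+1)$-simplices such that, for $i<h$, the simplex $t_i$ is lower and $t_{i+1}=t_i+z(t_i)-v_i$ for some $v_i\in t_i$. We will use two properties of descents.
\begin{enumerate}[label=(D\arabic*),leftmargin=*]
\item The exit times of $t_0,\dots,t_{h-1}$ increase strictly. Indeed, if $t_i$ exits at time $j$, then $t_{i+1}\in\K_{j-1}$ by Lemma~\ref{lem:pair}. Since $x_j\in t_{i+1}$, it cannot be a lower simplex with exit time $j$.
\item Every vertex of $t_i$ is within $2R(i+1)$ of every vertex of $t_0$, because each $t_i+z(t_i)$ has diameter at most $2R$.
\end{enumerate}
Given $h\ge1$, we set $M=(8h+9)^d\Delta$. By \eqref{eq:pack}, a ball of radius $4R(h+1)$ contains at most $M$ points.

\begin{lemma}[Collapses and fillings]\label{lem:order}
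Let $\Ls$ be given by \eqref{eq:Lorder}.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item The upper simplices of $\T$ can be removed by collapses. If $k\ge d-1$, then $\Ls$ is weakly collapsible.
\item If no descent has $h$ steps, then $\Ls$ has a filling matrix with $\|F\|_1\le(k+2)^h$ and $\|F\|_\infty\le(k+2)^hM^{k+2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) List the upper simplices by increasing exit time. Let $\tau$ exit at time $j$, and put $\sigma=\tau-x_j$. By Lemma~\ref{lem:pair}, $\sigma\notin\K_j$. So $\sigma$ is not a face of a simplex with a later exit time, nor of a simplex of the alpha complex. An upper simplex with exit time $j$ that contains $\sigma$ also contains $x_j$, and so equals $\tau$. Thus $\tau$ is collapsed through $\sigma$.

If $k\ge d$, no $(k+1)$-simplex remains. If $k=d-1$, the remaining ones are $d$-simplices of a triangulation in $\R^d$. Any nonempty family of these has a facet on the boundary of its union, and that facet belongs to only one member. So they can be collapsed one at a time.

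(ii) For a lower simplex $t$, the identity $\partial\partial(t+z(t))=0$ reads
\[
\partial t=\sum_{v\in t}\pm\,\partial\bigl(t+z(t)-v\bigr).
\]
By repeated substitution, $\partial t$ is a signed sum of the boundaries of the last simplices of the maximal descents from $t$. These simplices are not lower, so they belong to $\T$. There are at most $(k+2)^h$ such descents, which bounds the column sums and the entries of $F$. By (D2), each $\tau\in\T$ occurs in the fillings of at most $M^{k+2}$ simplices.
\end{proof}

\subsection{An ordering without long descents}

The next lemma combines a random sampling argument, in the style of $\varepsilon$-nets and randomized incremental constructions \cite{HW,CS}, with the Lov\'asz local lemma. We use the latter in the following form, \cite{MT}. Suppose that each of finitely many events is determined by a set of independent variables, has probability at most $p$, and shares variables with fewer than $M$ other events. If $epM\le1$, then all the events can be avoided. Moreover, repeatedly redrawing the variables of an event that occurs avoids them after an expected number of redrawings at most the number of events.

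\begin{lemma}[Short descents]\label{lem:short}
There are $h=O(\log^2\Delta)$ and an ordering of $P$ for which no descent has $h$ steps.
\end{lemma}
\begin{proof}
Put $b=(2d+4)\ln M$ and $\Lambda=1+2b(1+\ln M)$. Since $\ln M=O(\log\Delta+\log h)$, we can choose $h=O(\log^2\Delta)$ with
\begin{equation}\label{eq:h}
h\ge2e(k+2)\Lambda,\qquad 2^h\ge M^{k+3}.
\end{equation}
Give the points independent uniform priorities in $[0,1]$ and order them by priority. For $x\in P$, let $A_x$ be the event that a descent of $h$ steps starts at a simplex containing $x$. Let $Q_x$ be the set of points within $2R(h+1)$ of $x$, and let $q=|Q_x|\le M$. By (D2), every witness for one of the first $h$ simplices of such a descent lies within $2R(h+1)$ of $x$. So $A_x$ is determined by the order induced on $Q_x$, which is uniformly random. Let $E_j$ consist of the first $j$ points of $Q_x$.

For $j\ge1$, call $E_j$ \emph{good} if every open ball that avoids $E_j$ contains at most $bq/j$ points of $Q_x$. Call $E_0$ good as well. Open balls have VC-dimension $d+1$, so they cut out at most $(q+1)^{d+1}\le M^{2d+2}$ subsets $S$ of $Q_x$. A nonempty $S$ violates goodness only if it avoids $E_j$ for the least integer $j>bq/|S|$. This has probability at most $(1-|S|/q)^j\le e^{-b}$. Hence all $E_j$ are good except with probability $M^{-2}$.

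Now fix the following data:
\begin{itemize}[leftmargin=*]
\item a first simplex $t_0\ni x$, for which there are at most $M^{k+1}$ choices;
\item for each $i<h$, the position of $v_i$ in $t_i$, relative to a fixed numbering of $P$, for which there are $(k+2)^h$ choices in all;
\item integers $0\le j_0<\dots<j_{h-1}<q$.
\end{itemize}
We bound the probability that there is a descent with these data in which $z(t_i)$ is the $(j_i+1)$-st point of $Q_x$ and each $E_{j_i}$ is good. By (D1), these events cover the case where $A_x$ occurs and all $E_j$ are good.

Reveal the points of $Q_x$ in order. After $j=j_i$ points, and provided the earlier steps occurred as prescribed, we know $t_i$ and we know whether $E_j$ is good. If $t_i$ is to exit next, then $(t_i,E_j)$ has a witness, and the next point must lie in the interior of any chosen witness. If $E_j$ is good, the conditional probability of this is at most
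\[
p_j=\frac{bq}{j(q-j)}=b\Bigl(\frac1j+\frac1{q-j}\Bigr)\quad(1\le j<q),\qquad p_0=1 .
\]
The probability in question is thus at most $\prod_ip_{j_i}$. Since $\sum_jp_j\le\Lambda$, these products sum to at most $\Lambda^h/h!$ over all choices of the $j_i$. With \eqref{eq:h} we obtain
\[
\Pr[A_x]\le M^{-2}+M^{k+1}\Bigl(\frac{e(k+2)\Lambda}{h}\Bigr)^{h}\le2M^{-2}.
\]
The events $A_x$ and $A_{x'}$ share a priority only if $|x-x'|\le4R(h+1)$. So each event shares variables with fewer than $M$ others. As $M\ge17>2e$, the local lemma applies.
\end{proof}

\subsection{Preconditioning quality}

\begin{theorem}[Conditioning of a \v Cech complex]\label{thm:cech}
For all $d\ge1$ and $k\ge0$ there is a constant $c$ with the following property. Every \v Cech complex $\K$ of density $\Delta$ on a generic set in $\R^d$ has a subcomplex $\Ls$ such that, for all positive weights with $\max w/\min w\le\omega$,
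\[
\Lu k(\Ls)\preceq\Lu k(\K)\preceq\omega\,\Delta^{c\log\Delta}\,\Lu k(\Ls).
\]
Collapses reduce the $(k+1)$-simplices of $\Ls$ to those of the alpha complex. If $k\ge d-1$, then $\Ls$ is admissible and
\[
\kappa(\Ls)=\kappa_+(\Pi V_1)^2\le\omega\,\Delta^{c\log\Delta}.
\]
\end{theorem}
\begin{proof}
Take the ordering of Lemma~\ref{lem:short} and the subcomplex \eqref{eq:Lorder}. By Lemma~\ref{lem:order}(ii),
\[
\|\Fh\|_1\|\Fh\|_\infty\le\omega\,(k+2)^{2h}M^{k+2}=\omega\,2^{O(\log^2\Delta)} .
\]
Lemma~\ref{lem:support} gives the two-sided inequality, and with it the equality of the kernels. The remaining claims follow from Lemma~\ref{lem:order}(i) and Theorem~\ref{thm:spectrum}.
\end{proof}

\begin{remark}
Only local comparability of the weights matters. Suppose that any two $(k+1)$-simplices with a common $k$-face have weights within a factor $\eta$. Consecutive simplices of a descent share a $k$-face, so $\omega$ may be replaced by $\eta^{h}$. For $k\le d-2$, the theorem reduces the preconditioning of $\K$ to that of its alpha complex, since the collapses are elimination steps without fill.
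\end{remark}

\begin{algorithm}[h]
\caption{\texttt{CECH\_SUBCOMPLEX}$(P,R,k)$: the subcomplex of Theorem~\ref{thm:cech}}\label{alg:cech}
\begin{algorithmic}[1]
\State choose $h$ as in \eqref{eq:h} and draw a uniform priority for each point
\While{$A_x$ occurs for some $x\in P$}
\State redraw the priorities of the points of $Q_x$
\EndWhile
\State order $P$ by priority and compute the exit points of the $(k+1)$-simplices
\State \Return the set $\T$ in \eqref{eq:Lorder}
\end{algorithmic}
\end{algorithm}

\subsection*{Computational cost}
Deciding whether $\sigma\in\K(E)$ is a convex feasibility problem in $\R^d$ with $M^{O(1)}$ relevant constraints. For fixed $d$ it takes $M^{O(1)}$ real operations. One event $A_x$ is tested by enumerating at most $M^{k+1}(k+2)^h$ descents, and a redrawing affects at most $M$ events. The expected number of redrawings is at most $n$. Including the search for neighbors, Algorithm~\ref{alg:cech} takes $O(n\log n)+n\Delta^{O(\log\Delta)}$ operations in expectation. Since $m_{k+1}\le n(5^d\Delta)^{k+1}$, Remark~\ref{rem:solve} gives, for $k\ge d-1$, a cost of $n\sqrt\omega\,\Delta^{O(\log\Delta)}\log(1/\varepsilon)$ per consistent system.

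\section{The heavy collapsible subcomplex in the plane}\label{sec:plane}

We now take $d=2$ and $k=1$, and we remove the dependence on $\omega$ for weights $w(t)=f(\rho(t))$ with $f$ positive and nonincreasing. On obtuse triangles this is the min-rule used in \cite{STG}, with edge weights $f(|e|/2)$. We need fillings that are short and local and that use no triangle of larger radius than the one being filled.

We rely on a standard property of the Delaunay triangulation. If a Delaunay edge $uv$ crosses a segment $ab$ with $a,b\in P$, then
\begin{equation}\label{eq:angles}
\angle aub+\angle avb>\pi .
\end{equation}
Indeed, $a$ and $b$ lie outside a circle through $u$ and $v$, so the other two angles of the quadrilateral $aubv$ sum to less than $\pi$.

For a non-Delaunay edge $e=ab$, let its \emph{apex} be a point $z\in P$ that maximizes $\angle azb$, and let $\tau(e)$ be the triangle $azb$. Such pivots are familiar from the study of Delaunay spanners, \cite{KG}. Some Delaunay edge crosses $e$, so the angle at the apex is obtuse by \eqref{eq:angles}. Thus $az$ and $zb$ are shorter than $e$, and $\rho(\tau(e))=|e|/2$. We define $\Ls$ by
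\begin{equation}\label{eq:Lplane}
\T=\{\tau(e):\ e\text{ a non-Delaunay edge of }\K\}\cup\{\text{Delaunay triangles in }\K\}.
\end{equation}
It is weakly collapsible. First collapse each $\tau(e)$ through $e$, in order of decreasing length of $e$. Then collapse the Delaunay triangles as in Lemma~\ref{lem:order}(i).

\subsection{Expansion of an edge}

Let $X(e)$ be the set of Delaunay edges that cross $e$, and $Y(e)$ the set of Delaunay triangles whose interior meets $e$. Both sets are empty if $e$ is a Delaunay edge, and nonempty otherwise.

\begin{lemma}[Splitting at the apex]\label{lem:split}
Let $e=ab$ be a non-Delaunay edge with apex $z$. Some Delaunay edge with endpoint $z$ crosses $e$, at a point $p$ say. Moreover:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $X(az)\cup X(zb)\subseteq X(e)$;
\item $Y(e)$ is a disjoint union $Y_a\cup Y_b$, where $Y_a$ contains every Delaunay triangle that meets the interior of the triangle $azp$, and $Y_b$ contains every one that meets the interior of $pzb$. In particular, $Y(az)\subseteq Y_a$ and $Y(zb)\subseteq Y_b$.
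\end{enumerate}
\end{lemma}
\begin{proof}
Let $D$ be the circumdisk of $azb$. By the choice of $z$, the interior of $D$ has no point of $P$ on the side of $ab$ that contains $z$. It has one on the other side, since $ab$ is not Delaunay. Shrink $D$ by a homothety with center $z$ until its interior is free of points of $P$. Its boundary then passes through a second point $z'$, so $zz'$ is a Delaunay edge. The point $z'$ is interior to $D$ and beyond $ab$, so $zz'$ crosses $ab$.

Consider a Delaunay edge that meets the interior of $azp$. It cannot end inside this triangle, and it cannot cross $zp$. In particular it cannot start at $a$. So it cuts a chord that joins $az$ (possibly at $z$) to the open segment $ap$. Together with the same argument for $pzb$, this proves (i).

These chords do not cross, and they have distinct ends on $ap$. They cut $azp$ into pieces, each of which borders an interval of $ap$. Hence every Delaunay triangle that meets the interior of $azp$ has interior points on $ap$. Let $Y_a$ and $Y_b$ be the sets of Delaunay triangles whose interiors meet $ap$ and $pb$, respectively. A triangle in both sets would have $p$ in its interior, by convexity. This is impossible, since $p$ lies on a Delaunay edge.
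\end{proof}

The \emph{expansion} of an oriented edge $e$ is the binary tree with root $e$ in which a non-Delaunay edge $ab$ with apex $z$ has the children $az$ and $zb$. It is finite because lengths decrease, and its leaves are Delaunay edges. Let $H(e)$ be the sum of the oriented triangles $[a,z,b]$ over the internal nodes, and let $\varphi(e)$ be the sum of the leaves. Both maps extend linearly to $1$-chains, and
\begin{equation}\label{eq:H}
\partial H(e)=\varphi(e)-e .
\end{equation}

For a $2$-chain $c$ on $P$, let $\wn_c$ be the corresponding combination of the indicator functions of its triangles, signed by orientation. This function is defined almost everywhere and equals the winding number of $\partial c$. So it is locally constant off $\partial c$, and across an edge it jumps by the coefficient of that edge.

\begin{lemma}[Structure of the expansion]\label{lem:expand}
Let $e$ be an edge of length $\ell$.
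\begin{enumerate}[label=(\roman*),leftmargin=*]
\item The internal nodes of its expansion are distinct edges, and each Delaunay edge occurs at most twice as a leaf.
\item The endpoints of all nodes are within distance $6\ell$ of $e$.
\item $|\wn_{H(e)}|\le1$.
\end{enumerate}
\end{lemma}
\begin{proof}
We may assume that $e$ is not a Delaunay edge.

(i) A node is shorter than its ancestors. Two internal nodes, neither an ancestor of the other, have disjoint nonempty sets $Y$ by Lemma~\ref{lem:split}(ii). So the internal nodes are distinct.

To a leaf with parent $ab$, assign the Delaunay triangle that has the leaf as a side and lies on the same side of it as $\tau(ab)$. This triangle is in $Y_a$ if the leaf is $az$, and in $Y_b$ if the leaf is $zb$. Applying Lemma~\ref{lem:split}(ii) at the last common ancestor of two leaves shows that they receive different triangles. An edge is a side of at most two Delaunay triangles, and the claim follows.

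(ii) Follow a branch $e=e_0,e_1,\dots,e_j$. In passing from $e_i$ to $e_{i+1}$, one endpoint stays fixed and the other moves to the apex of $e_i$, by a distance $\delta_i$. Let $\pi-\theta_i$ be the angle at that apex. Projecting $e_i$ on the line of $e_{i+1}$ gives
\[
|e_i|\ge|e_{i+1}|+\delta_i\cos\theta_i .
\]
Suppose that $i<j$ and $\dist(e_i,e)\ge2\ell$. Take $uv\in X(e_i)$. By Lemma~\ref{lem:split}(i), it also crosses $e$. Let it meet $e_i$ at $p'$ and $e$ at $p$, and name its endpoints so that $p$ lies between $p'$ and $v$. Then $|v-p'|\ge2\ell$, while $e_i$ lies within $\ell$ of $p'$. So $e_i$ subtends an angle of at most $\pi/3$ at $v$. By \eqref{eq:angles}, it subtends more than $2\pi/3$ at $u$, and hence also at its apex. Thus $\cos\theta_i\ge1/2$ and
\begin{equation}\label{eq:drift}
\delta_i\le2\bigl(|e_i|-|e_{i+1}|\bigr).
\end{equation}
Now let $i\le j$ be the last index with $\dist(e_i,e)<2\ell$. The endpoints of $e_i$ are within $3\ell$ of $e$. If $i<j$, the next move has length at most $\ell$, and by \eqref{eq:drift} all later moves have total length at most $2\ell$.

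(iii) By Lemma~\ref{lem:split}(ii) and induction, $\wn_{H(e)}$ vanishes outside the triangles of $Y(e)$. The edge $e$ cuts each $T\in Y(e)$ into two pieces. By \eqref{eq:H}, the function $\wn_{H(e)}$ is constant on each piece, and the two values differ by $1$. We show by induction on the depth of the expansion that one of them is zero. It suffices to find an open subset of $T$ on which the function vanishes.

Let $e=ab$ have apex $z$, and say $T\in Y_a$. On $T$ we have $\wn_{H(zb)}=0$, so
\[
\wn_{H(e)}=\pm\mathbf 1_{\tau(e)}+\wn_{H(az)}\quad\text{on }T.
\]
The last term vanishes on the part of $T$ on at least one side of the line $az$. This follows from the inductive hypothesis if $T\in Y(az)$, and otherwise the term vanishes on all of $T$. If it vanishes on the side containing $b$, then $\wn_{H(e)}=0$ at the points of $T$ just across $e$ from $\tau(e)$. If not, then $T\in Y(az)$, and both terms vanish on the part of $T$ on the other side of $az$.
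\end{proof}

\subsection{Preconditioning quality}

\begin{theorem}[Conditioning by the heavy subcomplex]\label{thm:plane}
Let $\K$ be a \v Cech complex of density $\Delta$ on a generic set in $\R^2$, and let $k=1$. The subcomplex $\Ls$ in \eqref{eq:Lplane} is admissible. For every positive nonincreasing function $f$, the weights $w(t)=f(\rho(t))$ give
\[
\kappa(\Ls)=\kappa_+(\Pi V_1)^2\le18\,(29^2\Delta)^4 .
\]
Moreover $\Theta(\Ls)=1$, and the greedy selection in \texttt{HeCS} returns $\Ls$ if ties between equal weights are broken in favor of $\T$.
\end{theorem}
\begin{proof}
Put $N=29^2\Delta$. By \eqref{eq:pack}, a disk of radius $14R$ contains at most $N$ points. Fix a triangle $t\in\K$, and let
\[
c=t+H(\partial t).
\]
Every triangle of $c$ has radius at most $\rho(t)$. By Lemma~\ref{lem:expand}(ii), it lies within $14R$ of each vertex of $t$. By \eqref{eq:H}, the boundary $\partial c=\varphi(\partial t)$ consists of Delaunay edges of length at most $2\rho(t)$. So $\wn_c$ is constant on each Delaunay triangle and vanishes outside the convex hull of $P$. Let $G$ be the chain of positively oriented Delaunay triangles with these constants as coefficients. Comparing jumps across edges gives $\partial G=\partial c$, and therefore
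\begin{equation}\label{eq:fill}
\partial t=\partial\bigl(G-H(\partial t)\bigr).
\end{equation}
The coefficients of $G$ are at most $4$ in absolute value, by Lemma~\ref{lem:expand}(iii). Its triangles are covered by those of $c$, so they too lie within $14R$ of each vertex of $t$.

We claim that every triangle of $G$ has radius at most $\rho(t)$. Let $T$ be one of largest radius, and suppose that $\rho(T)>\rho(t)$.

If $T$ is acute, it contains its circumcenter $y$, and $\dist(y,P)=\rho(T)$ because $T$ is Delaunay. But $y$ lies in some triangle $t'$ of $c$, and every point of $t'$ is within $\rho(t')\le\rho(t)$ of a vertex of $t'$. This is a contradiction.

If $T$ is not acute, its longest side $g$ has length $2\rho(T)>2\rho(t)$. So $g$ does not occur in $\partial c$, and $\wn_c$ does not jump across $g$. Hence $G$ contains a triangle $T'$ on the other side of $g$. In a generic Delaunay triangulation the two angles opposite $g$ sum to less than $\pi$, so the one in $T'$ is acute. Then $\rho(T')>|g|/2=\rho(T)$, again a contradiction.

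By the claim and \eqref{eq:fill}, the chains $F_t=G-H(\partial t)$ form a filling matrix of $\Ls$. So $\Ls$ is admissible. Each $F_t$ uses only triangles of weight at least $w(t)$, so $|\Fh_{\tau t}|\le|F_{\tau t}|$.

It remains to count. At most $2N$ Delaunay triangles and $3N$ Delaunay edges lie in a disk of radius $14R$. By Lemma~\ref{lem:expand}(i), the expansion of each side of $t$ has at most $6N$ leaves. So it has fewer than $6N$ internal nodes, and these give distinct triangles. Therefore
\[
\|F\|_1\le4\cdot2N+3\cdot6N=26N,
\]
and all entries of $F$ are at most $4$ in absolute value. If $\tau$ occurs in $F_t$, then all vertices of $t$ are within $14R$ of a fixed vertex of $\tau$. So $\|F\|_\infty\le4\binom N3$. Theorem~\ref{thm:spectrum} now gives $\kappa(\Ls)\le26N\cdot\frac23N^3\le18N^4$.

Finally, for every threshold, the boundaries of the triangles of $\T$ with weight above the threshold span those of all triangles with weight above it. So no independent set has more triangles above the threshold than $\T$ has, and $\Theta(\Ls)=1$. The selection in \texttt{HeCS} scans the triangles by decreasing weight and accepts one if the selected set stays weakly collapsible. By induction, it accepts each triangle of $\T$ and no other. Indeed, any other triangle $t$ comes after all triangles of $F_t$, and a set with dependent boundaries is not weakly collapsible.
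\end{proof}

\begin{algorithm}[h]
\caption{\texttt{PLANAR\_SUBCOMPLEX}$(P,\K)$: the subcomplex of Theorem~\ref{thm:plane}}\label{alg:plane}
\begin{algorithmic}[1]
\State compute the Delaunay triangulation of $P$
\State $\T\gets$ the Delaunay triangles that belong to $\K$
\For{each non-Delaunay edge $e$ of $\K$}
\State add to $\T$ a triangle of $\K$ containing $e$ with the largest angle opposite $e$
\EndFor
\State \Return $\T$
\end{algorithmic}
\end{algorithm}

\subsection*{Computational cost}
Algorithm~\ref{alg:plane} is deterministic, does not look at the weights, and takes $O(n\log n+m_1+m_2)$ operations. The bound given in \cite{STG} for \texttt{HeCS} is $O(m_1m_2)$. By Remark~\ref{rem:solve}, a consistent system then needs $O(\Delta^2\log(1/\varepsilon))$ iterations.

\section{Limits of preconditioning by a subcomplex}\label{sec:limits}

We show that the condition $k\ge d-1$ cannot be relaxed, and that the planar bound is within a factor $O(\Delta)$ of the best possible. All weights in this section equal $1$, so $\Fh=F$. The point sets can be made generic as explained in Section~\ref{sec:cech}.

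\begin{proposition}[Low orders]\label{prop:low}
Let $0\le k\le d-2$. There are \v Cech complexes in $\R^d$ of bounded density, with arbitrarily many vertices $n$, in which every admissible subcomplex has $\kappa(\Ls)\ge cn$. Here $c>0$ depends only on $k$.
\end{proposition}
\begin{proof}
Let $P$ be the set of integer points on the boundary of the cube $[0,N]^{k+2}\subset\R^{k+2}\subseteq\R^d$, and let $R=\sqrt{k+2}$. The density is bounded and $n=O(N^{k+1})$. Map each simplex of $\K$ affinely into $\R^{k+2}$. For large $N$, the images stay at distance at least $N/4$ from the center $o$ of the cube. The winding number about $o$ is a linear function on $(k+1)$-cycles. It is not identically zero, because $\K$ contains a triangulation of the boundary of the cube.

Let $\Ls$ be admissible. Every cycle $\gamma$ satisfies $F\gamma=0$, so it is a combination of the cycles $t-F_t$. One of these therefore has nonzero winding number, and its support meets every ray from $o$. Each simplex has diameter at most $2R$, so it subtends a solid angle $O(N^{-k-1})$ at $o$. Hence $F_t$ has at least $c'N^{k+1}$ nonzero entries, for some $c'>0$. They are integers, so $\lambda_1\ge\|F_t\|_2^2\ge c'N^{k+1}$.

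The row $\tau_1$ of $F$ equals, up to sign, the row $\sigma_1$ of $\partial$, which has a bounded number of nonzero entries. So $\lambda_r\le(FF^\top)_{\tau_1\tau_1}=O(1)$.
\end{proof}

\begin{proposition}[Dependence on the density]\label{prop:dense}
For every $q\ge1$ there is a planar \v Cech complex of density $\Delta=3q$ in which every admissible subcomplex for $k=1$ has $\kappa(\Ls)\ge\Delta^3/54$.
\end{proposition}
\begin{proof}
Divide an equilateral triangle of side $N=6q^3$ into $N^2$ unit triangles. Replace each vertex by a cluster of $q$ points within distance $0.01$ of it, and let $R=0.6$. The simplices are then the subsets of the union of the three clusters of a unit triangle. Add three distant points that form an isolated triangle of $\K$. The corresponding row of $F$ is a unit vector, so $\lambda_r=1$ for every admissible $\Ls$.

A selection $s$ of one point $a_s$ from each cluster $a$ defines a copy $c_s$ of the positively oriented triangulation. Fix one selection, denoted by $0$. Summing over the $3N$ oriented boundary edges $ab$, put
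\[
p_s=\sum_{ab}\bigl([a_0,b_0,b_s]-[a_0,a_s,b_s]\bigr),
\]
where degenerate triangles are read as zero. Then $\partial(c_s+p_s)=\partial c_0$ and $\|p_s\|_2^2\le6N$. Let $v$ be the average of $c_s+p_s$ over all selections. The average of $c_s$ has $N^2q^3$ nonzero entries, each of absolute value $q^{-3}$. Its support is disjoint from the supports of the $p_s$. Hence
\[
\|v\|_2^2\le N^2/q^3+6N=2N^2/q^3 .
\]
Since $\partial v=\partial c_0$, the chain $u=Fv$ equals $Fc_0$ and is integral. Contracting the clusters maps $u$ to a chain of unit triangles whose boundary is that of the large triangle. The only such chain is the sum of all $N^2$ unit triangles. So $u$ has at least $N^2$ nonzero entries, and
\[
\lambda_1\ge\frac{\|u\|_2^2}{\|v\|_2^2}\ge\frac{q^3}2=\frac{\Delta^3}{54}.\qedhere
\]
\end{proof}

\begin{remark}
Three questions remain open. We do not know whether the bound of Theorem~\ref{thm:cech} can be made polynomial in $\Delta$ for $d\ge3$, or whether the optimal planar exponent is $3$ or $4$ or lies in between. Our proofs also do not cover Euclidean Vietoris--Rips complexes.
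\end{remark}

\end{document}
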